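# A Tight (2+ε)-Approximation Algorithm for Reconciliation k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The *reconciliation k-median* problem asks for k cluster centers that minimize the total distance from the data points to their nearest centers plus a weighted sum of the distances between the centers. Spoerhase et al. (2023) gave the first constant-factor approximation, with ratio $6.5+\epsilon$.

In this paper, we determine the approximation threshold of the problem. We give a deterministic polynomial-time $(2+\epsilon)$-approximation for every constant $\epsilon>0$, and we observe that ratio $2-\epsilon$ is impossible under the Exponential Time Hypothesis. Our main tool is an algorithm for *exact k-facility location* that loses a factor of $2+\epsilon$ on the connection cost but only $1+\epsilon$ on the opening cost. For Euclidean distances of any dimension, we obtain ratio $1.72$.

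## 1 INTRODUCTION

The centers of a clustering often serve as representatives of the data, for instance as the members of a committee. They should then be close to the points they represent, and it may also matter that they are close to one another. Ordozgoiti and Gionis (2019) introduced *reconciliation k-median* to capture both goals. Given clients $C$ and facilities $F$ in a metric space, and a weight $\lambda\ge0$, we choose a set $S$ of exactly $k$ facilities. We pay the *connection cost* $\sum_{j\in C}d(j,S)$ and the *disagreement cost* $\frac\lambda2\sum_{i,i'\in S}d(i,i')$.

Spoerhase et al. (2023) reduced this problem, at a loss of a factor 2, to facility location with opening costs and exactly $k$ open facilities. They approximated the latter within $3.25+\epsilon$. To our knowledge, the resulting ratio $6.5+\epsilon$ is the best one published. They also asked for better methods for special metrics, such as the Euclidean one.

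**Our Contributions.** First, we give a deterministic $(2+\epsilon)$-approximation for reconciliation k-median, with no assumption on the metric, $k$, or $\lambda$. Under the Exponential Time Hypothesis (ETH), the constant 2 cannot be lowered (Theorem 2.3).

Second, we give an algorithm for exact k-facility location whose cost is at most $1+\epsilon$ times the opening cost plus $2+\epsilon$ times the connection cost of any solution (Theorem 2.6). By trying all smaller values of $k$, this also improves the ratio 3.25 of Charikar and Li (2012) for the version with at most $k$ facilities.

Third, we obtain ratio 1.72 for Euclidean instances (Theorem 4.1). This result uses a geometric inequality of Byrka et al. (2026b).

**Our Techniques.** The reduction of Spoerhase et al. charges each facility for its distance to an *anchor*. Its factor 2 falls on the disagreement cost alone. If the facility location algorithm almost preserves opening costs, then the two losses affect different terms and do not multiply. The iterative rounding of Byrka et al. (2026a) preserves opening costs in expectation and at most doubles the connection cost. The difficulty is to keep both properties while opening exactly $k$ distinct facilities. Unlike in k-median, opening too few is also a problem, because the missing facilities must be paid for.

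We handle both sides with one quantity, the *fractionality* $N=\sum_i y_i(1-y_i)$ of a fractional solution. After a preprocessing step, a small constant times $N$ units of opening can be removed at almost no cost. The rounding changes the number of facilities by less than this amount, up to an additive constant. It also leaves about $N$ units of fractional opening on closed facilities, which certifies that cheap facilities are available to fill the gap.

To absorb the additive constant, we solve the linear program with slightly fewer than $k$ facilities. If this is too costly, then the optimum is stable, and we recover it almost exactly by enumeration and a bipartite matching. In the Euclidean case, we also replace the anchor by a constant number of anchors, which removes almost all of the loss in the reduction.

**Related Work.** Ordozgoiti and Gionis (2019) analyzed local search for reconciliation k-median when $C=F$. The disagreement term by itself was studied by Krumke et al. (1997). Algorithms for k-facility location were given by Jain and Vazirani (2001), Zhang (2007), and Charikar and Li (2012).

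For k-median, which is the case $\lambda=0$, ratio $2+\epsilon$ was reached by Cohen-Addad et al. (2025) and then by Byrka et al. (2026a). Buhai et al. (2026) and Byrka et al. (2026b) went below 2, and a preprint of OpenAI (2026) gives the optimal ratio $1+2/e+\epsilon$. These k-median theorems have no opening costs. The iterative roundings behind several of them do apply to facility location without a cardinality constraint (see Byrka et al., 2026b). We need opening costs and an exact cardinality together.

Several of our ingredients come from this literature:

- The basic rounding step, the client potential, the pairwise condition in Definition 2.5, and the splitting of large steps are due to Byrka et al. (2026a,b). Those papers, like OpenAI (2026), first move the fractional solution to a constant grid. Our fractionality argument replaces that step.
- Grouping facilities around well-separated clients is standard (Charikar et al., 2002; Charikar and Li, 2012). OpenAI (2026) also lets a client adopt the assignment of a nearby representative, as we do.
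- Our treatment of stable solutions adapts ideas of Awasthi et al. (2010) and Li and Svensson (2016) to opening costs. A split into stable and unstable instances also appears in Cohen-Addad et al. (2025).

We prove the versions of these ingredients that we need.

## 2 A TIGHT APPROXIMATION

This section derives our main result from a guarantee for exact k-facility location, which is established in Section 3.

**Preliminaries and Problem Definitions.** Throughout, $d$ is a metric on $C\cup F$, $n=|C\cup F|$, and $1\le k\le|F|$. Input numbers are rational, and running times omit a factor polynomial in their encoding length. We write $t_+=\max\{t,0\}$ and $y(U)=\sum_{i\in U}y_i$. For $S\subseteq F$, let
$$\operatorname{conn}(S)=\sum_{j\in C}d(j,S),\qquad \operatorname{dis}(S)=\frac\lambda2\sum_{i,i'\in S}d(i,i').$$

**Definition 2.1.** In REC k-MEDIAN, we are given $(C,F,k,d,\lambda)$ and seek a $k$-subset $S\subseteq F$ minimizing $\operatorname{cost}_{\rm RC}(S)=\operatorname{conn}(S)+\operatorname{dis}(S)$.

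**Definition 2.2.** In EXACT k-FL, we are given $(C,F,k,d,f)$ with opening costs $f_i\ge0$ and seek a $k$-subset $S\subseteq F$ minimizing $\operatorname{cost}_{\rm FL}(S)=\operatorname{conn}(S)+f(S)$.

**Reduction.** We use the instances of Spoerhase et al. (2023). For each anchor $m\in F$, set $f^m_i=\lambda(k-1)d(i,m)$. We solve each of these EXACT k-FL instances with the algorithm of Theorem 2.6 below, and return the solution with the smallest $\operatorname{cost}_{\rm RC}$.

**Theorem 2.3.** *For every $\epsilon\in(0,1]$, REC k-MEDIAN has a deterministic $(2+\epsilon)$-approximation algorithm with running time $n^{O(\epsilon^{-10})}$. Assuming ETH, it has no polynomial-time $(2-\epsilon)$-approximation algorithm for any constant $\epsilon>0$, even when $C=F$.*

**Analysis.** The next lemma is the argument of Spoerhase et al. (2023, Lemmas 2.4 and 2.5), applied to the disagreement term only.

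**Lemma 2.4.** *For all $k$-sets $S$ and all $m\in F$, we have $\operatorname{dis}(S)\le f^m(S)$. Every $k$-set $O$ contains an $m$ with $f^m(O)\le2\operatorname{dis}(O)$.*

*Proof.* For the first claim, sum $d(i,i')\le d(i,m)+d(i',m)$ over the unordered pairs of $S$. For the second, the average of $f^m(O)$ over $m\in O$ is $2(1-1/k)\operatorname{dis}(O)$. □

**Approximating Exact k-Facility Location.** To cover general and Euclidean metrics together, we use the following condition from Byrka et al. (2026b).

**Definition 2.5.** Let $\alpha\in[1,2]$. An instance is *$\alpha$-admissible* if for every client $j$ and every $x\in\mathbb R^F_{\ge0}$, writing $d_i=d(i,j)$,
$$\sum_{i,h\in F}x_ix_h\big(d(i,h)-(\alpha-1)d_i\big)_+\;\le\;\sum_{i,h\in F}x_ix_h(\alpha d_i-d_h)_+ .\tag{1}$$

Every instance is 2-admissible. Indeed, for $\alpha=2$ the triangle inequality bounds the left side by $\sum x_ix_hd_h=\sum x_ix_h(2d_i-d_h)$, which is at most the right side.

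**Theorem 2.6.** *Given $\epsilon\in(0,1]$, a rational $\alpha\in[1,2]$, and an $\alpha$-admissible instance of EXACT k-FL, one can deterministically compute in time $n^{O(\epsilon^{-10})}$ a $k$-set $S$ such that, for every $k$-set $O$,*
$$\operatorname{cost}_{\rm FL}(S)\le(1+\epsilon)\big(f(O)+\alpha\operatorname{conn}(O)\big).$$

*Proof of Theorem 2.3.* Let $O$ be optimal, and let $m$ be the anchor from Lemma 2.4. For the costs $f^m$, Theorem 2.6 with $\alpha=2$ and accuracy $\epsilon/2$ returns a set $S$ with
$$\operatorname{cost}_{\rm RC}(S)\le\operatorname{conn}(S)+f^m(S)\le(1+\epsilon/2)\big(f^m(O)+2\operatorname{conn}(O)\big)\le(2+\epsilon)\operatorname{cost}_{\rm RC}(O).$$
The lower bound is proved in Appendix B. □

## 3 APPROXIMATING EXACT k-FACILITY LOCATION

In this section, we prove Theorem 2.6. Proofs that are not given here are in Appendix A. We assume $C\neq\emptyset$, since otherwise the $k$ cheapest facilities are optimal. We fix the constants
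$$\delta=\frac1{\lceil50/\epsilon\rceil},\quad\gamma=\delta^3,\quad\kappa=\frac{\delta\gamma^2}{100},\quad c_0=\frac3{\delta\kappa}=300\,\delta^{-8},\quad c=2c_0+1,\quad q=\frac{5c}\delta .$$

Let $y\in[0,1]^F$ with $y(F)\ge1$. An *assignment* for $y$ is a vector $x$ with $0\le x\le y$ and $x(F)=1$. Its cost for client $j$ is $\sum_ix_id(j,i)$. The minimum cost $V_j(y)$ is attained by filling the facilities in order of distance from $j$. Define
$$\operatorname{val}(y)=\sum_if_iy_i+\alpha\sum_jV_j(y),\qquad N(y)=\sum_iy_i(1-y_i).$$
Minimizing $\operatorname{val}(y)$ for a prescribed value of $y(F)$ is a linear program.

**Algorithm 1: Exact k-Facility Location**

1. If $k\le q$, try all $k$-sets and return the best one.
2. *Rounding.* For each $q$-set $Q\subseteq F$, let $F_Q=Q\cup\{i:f_i\le\min_{h\in Q}f_h\}$. If $|F_Q|\ge k$, do the following.
   - Restrict the instance to $F_Q$ and set the opening costs on $Q$ to zero.
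   - Minimize $\operatorname{val}(y)$ in this instance subject to $y(F_Q)=k-c$.
   - Round $y$ to a $k$-set using Lemma 3.1.
3. *Matching.* Compute a $k$-set $G$ that minimizes $\operatorname{conn}$ within a factor 6, using the deterministic local search of Arya et al. (2004). For each $G'\subseteq F$ with $1\le|G'|\le k$ and $|G\triangle G'|\le17c/\delta^2$, do the following.
   - Partition $C$ according to the nearest facility in $G'$, and add $k-|G'|$ empty parts.
   - Match the $k$ parts to distinct facilities of $F$ at minimum total cost, where matching part $J$ to $i$ costs $f_i+\sum_{j\in J}d(j,i)$. Record the matched facilities.
4. Return the $k$-set found in Steps 2 and 3 with the smallest original cost.

The next two lemmas describe what Steps 2 and 3 achieve. Let $f_{\max}=\max_if_i$.

**Lemma 3.1.** *Consider an $\alpha$-admissible instance with $k\ge c+2$, and let $y\in[0,1]^F$ satisfy $y(F)=k-c$. In deterministic polynomial time one can find a $k$-set of cost at most $(1+46\delta)\operatorname{val}(y)+5cf_{\max}$.*

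**Lemma 3.2.** *Let $k>q$, let $O$ be a $k$-set, and let $O'\subseteq O$ satisfy $|O'|\ge k-c$ and $\operatorname{conn}(O')\le(1+\delta)\operatorname{conn}(O)$. Suppose that deleting any one facility from $O'$ increases its connection cost by more than $(\delta/c)\operatorname{conn}(O)$. Then Step 3 finds a solution of cost at most $f(O)+(1+7\delta)\operatorname{conn}(O)$.*

*Proof of Theorem 2.6.* The enumerations have size $n^{O(c/\delta^2)}=n^{O(\epsilon^{-10})}$. Assume $k>q$, fix a $k$-set $O$, and put $W=\operatorname{conn}(O)$. Repeatedly delete from $O$ a facility whose deletion increases the connection cost by at most $\delta W/c$. Stop after $c$ deletions, or earlier if there is no such facility. The remaining set $O'$ has $\operatorname{conn}(O')\le(1+\delta)W$. If we stopped early, Lemma 3.2 proves the theorem.

Otherwise $|O'|=k-c$. Let $Q$ consist of the $q$ most expensive facilities of $O$, so that $O\subseteq F_Q$. The restricted instance is $\alpha$-admissible, and its opening costs are at most $f(O)/q$. The indicator vector of $O'$ is feasible for its linear program. Restoring the costs on $Q$ adds at most $f(Q)$. By Lemma 3.1, Step 2 therefore finds a solution of original cost at most
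$$f(Q)+(1+46\delta)\big(f(O)-f(Q)+\alpha(1+\delta)W\big)+\delta f(O)\le(1+50\delta)\big(f(O)+\alpha W\big).\qquad\square$$

The rest of this section presents the three stages of the rounding in Lemma 3.1.

### 3.1 Making Room for the Rounding Error

We would like to decrease each $y_i$ by $\gamma y_i(1-y_i)$. This can be expensive for a client that has about one unit of opening close by and little else until much farther away. We therefore first gather such a unit on a single facility, where the decrease almost vanishes.

**Lemma 3.3.** *Given $y\in[0,1]^F$ with $y(F)\ge2$, one can deterministically compute in polynomial time a vector $z\in[0,1]^F$ with $|z(F)-y(F)|\le1$ such that the vector*
$$u_i=z_i-\gamma z_i(1-z_i)$$
*satisfies $u(F)\ge1$ and $\operatorname{val}(u)\le(1+40\delta)\operatorname{val}(y)$.*

### 3.2 Iterative Rounding

Fix $u\in[0,1]^F$ with $u(F)\ge1$, and put $N=N(u)$ and $K=\kappa N+1$. We call $u(U)$ the *mass* of $U$.

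A *state* partitions the support of $u$ into *active* facilities $A$, *selected* facilities $S$, and *discarded* facilities $Z$. It also records a set $X$ of *extra* facilities, which may overlap these sets. Initially the whole support is active and $X=\emptyset$. We stop when $A=\emptyset$ and output $S\cup X$.

In a given state, each $i\in A$ collects the nearest $\min\{1,u(A)\}$ units of active mass, starting with its own. Let $w_{hi}\in[0,u_h]$ be the amount it collects from $h\in A$, so $w_{ii}=u_i$. For $h\in A$ and $\tau\in[0,u_h)$, put
$$D(h,\tau)=\{i\in A\setminus\{h\}:w_{hi}>\tau\}.$$
For fixed $h$, the range of $\tau$ splits into at most $|A|$ intervals on which this set is constant. For each interval, greedily partition the set into *blocks* of mass in $[K,K+1)$ and a possibly empty *remainder* of mass less than $K$. Each interval gives the following moves with *pivot* $h$, each with weight equal to the length of the interval.

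- The *main move* selects $h$ and discards the remainder.
- For each block, a *side move* discards the block and adds $h$ to $X$. The pivot stays active.

If $u(A)<1$, there is also a *drop move* for each $i\in A$. It has no pivot, discards $i$, and has weight $1-u(A)$.

The following properties are immediate.

- **(P1)** For $i,h\in A$, the moves with pivot $h$ that remove $i$ from $A$ have total weight $w_{hi}$.
- **(P2)** The moves that select $i\in A$ have total weight $u_i$. Those that discard it have total weight $1-u_i$.
- **(P3)** Every move shrinks $A$ and discards mass at most $K+1$. A side move discards mass at least $K$.

The *drift* of a function of the state is the weighted sum of its changes over all available moves. Let $\Delta$ be the largest distance in the instance. For each client $j$, fix an optimal assignment $x^j$ for $u$. With $d(j,\emptyset)=\infty$, define
$$b_j=\min\{\Delta,d(j,S\cup X)\},\qquad \Phi_j=b_j-\sum_{i\in A}x^j_i\big(b_j-\alpha d(j,i)\big)_+ .$$

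**Lemma 3.4.** *In an $\alpha$-admissible instance, $\Phi_j$ is nonnegative and has nonpositive drift. Initially it is at most $\alpha V_j(u)$.*

We combine these potentials with others that control $|S|$, $u(Z)$, and $|X|$. Always taking the move that is best for the combination gives the following result.

**Lemma 3.5.** *In an $\alpha$-admissible instance, one can deterministically compute in polynomial time a set $T\subseteq F$ such that*

1. $f(T)+\sum_j\min\{\Delta,d(j,T)\}\le(1+\delta)\operatorname{val}(u)+c_0f_{\max}$,
2. $\big||T|-u(F)\big|\le\gamma N/2+2c_0$,
3. $u(F\setminus T)\ge3N/4-2c_0$.

### 3.3 Padding the Rounded Set

*Proof of Lemma 3.1.* Compute $z$ and $u$ by Lemma 3.3, and then $T$ by Lemma 3.5. Put $\nu=N(z)$, so that $u(F)=z(F)-\gamma\nu$. The identity
$$u_i(1-u_i)=z_i(1-z_i)\,\big(1-\gamma(1-z_i)\big)(1+\gamma z_i)$$
gives $(1-\gamma)\nu\le N\le(1+\gamma)\nu$. By item 2 of Lemma 3.5, $|T|$ differs from $k-c-\gamma\nu$ by at most $1+\gamma\nu+2c_0=\gamma\nu+c$. Together with item 3, this gives
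$$0\le s:=k-|T|\le2\gamma\nu+2c,\qquad u(F\setminus T)\ge\tfrac23\nu-c .$$

Add the $s$ cheapest facilities of $F\setminus T$ to $T$. If $\nu<c/\gamma$, then $s\le4c$, and they cost at most $4cf_{\max}$.

Otherwise $s\le4\gamma\nu$ and $u(F\setminus T)\ge\nu/2$. Scale the restriction of $u$ to $F\setminus T$ by the factor $s/u(F\setminus T)\le8\gamma\le\delta$. The scaled vector has entries in $[0,1]$ and sum $s$. Its opening cost therefore bounds that of the $s$ cheapest facilities, and it is at most $\delta\operatorname{val}(u)$.

The padded set is nonempty, so it serves each $j$ within distance $\min\{\Delta,d(j,T)\}$. In both cases its cost is at most
$$(1+2\delta)\operatorname{val}(u)+(c_0+4c)f_{\max}\le(1+46\delta)\operatorname{val}(y)+5cf_{\max}.\qquad\square$$

## 4 EUCLIDEAN METRICS

For $a,b\in\mathbb R^F$, write $\langle a,b\rangle=\sum_{i,h}a_ib_hd(i,h)$. The metric has *negative type* on $F$ if $\langle a,a\rangle\le0$ whenever $a(F)=0$. Euclidean and $\ell_1$ distances have this property (Schoenberg, 1938). It makes the disagreement cost concave on vectors of sum $k$, a fact that Cevallos et al. (2016) used to maximize diversity. We use it to bound the disagreement cost by a tangent plane.

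We also use the geometric result of Byrka et al. (2026b, Section 5.3): *for points in a Euclidean space of any dimension, inequality (1) holds for all nonnegative weights with a constant $\alpha\le1.71955$.* Since (1) only becomes weaker as $\alpha$ grows, Euclidean instances are $1.71955$-admissible.

**Theorem 4.1.** *For $\epsilon\in(0,1]$ and an $\alpha$-admissible instance of REC k-MEDIAN of negative type, one can deterministically compute in time $n^{O(\epsilon^{-10})}$ a $k$-set $S$ such that, for every $k$-set $O$,*
$$\operatorname{cost}_{\rm RC}(S)\le(1+\epsilon)\big(\alpha\operatorname{conn}(O)+\operatorname{dis}(O)\big).$$
*In particular, Euclidean REC k-MEDIAN has a polynomial-time 1.72-approximation algorithm.*

*Proof.* Let $t=\lceil3/\epsilon\rceil$, and let $e_i$ denote the $i$-th unit vector. For each tuple of anchors $(m_1,\dots,m_t)\in F^t$, set
$$\pi=\frac kt\sum_{r=1}^te_{m_r},\qquad f_i^\pi=\lambda\Big(\langle e_i,\pi\rangle-\frac{\langle\pi,\pi\rangle}{2k}\Big).$$
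The triangle inequality through $i$ gives $\langle\pi,\pi\rangle\le2k(1-1/t)\langle e_i,\pi\rangle$. Hence $f^\pi_i\ge\lambda\langle e_i,\pi\rangle/t\ge0$. For every $k$-set $S$, the vector $\mathbf 1_S-\pi$ has sum zero, so
$$f^\pi(S)=\operatorname{dis}(S)-\tfrac\lambda2\langle\mathbf 1_S-\pi,\mathbf 1_S-\pi\rangle\ge\operatorname{dis}(S).$$

Now draw the anchors independently and uniformly from $O$. Then $\mathbb E\langle\mathbf 1_O,\pi\rangle=\langle\mathbf 1_O,\mathbf 1_O\rangle$ and $\mathbb E\langle\pi,\pi\rangle=(1-1/t)\langle\mathbf 1_O,\mathbf 1_O\rangle$. Some tuple therefore has $f^\pi(O)\le(1+1/t)\operatorname{dis}(O)$.

Apply Theorem 2.6 with accuracy $\epsilon/3$ for every tuple, and return the best solution. The bound follows from $(1+\epsilon/3)^2\le1+\epsilon$. For Euclidean instances, take $\alpha=1.71955$ and $\epsilon=10^{-4}$. □

If the points are given by rational coordinates, the distances may be irrational. In that case, round the distances and the costs $f_i^\pi$ up to rationals within a factor $1+\eta$, and take the shortest-path metric of the rounded distances. A termwise comparison in (1) shows that this metric is $(1+\eta)\alpha$-admissible. The total loss is at most $(1+\eta)^2$, so $\eta=10^{-5}$ keeps the ratio below 1.72.

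## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORK

We have shown that, under ETH, the approximation threshold of reconciliation k-median is 2, and that Euclidean instances admit a strictly smaller ratio.

The exponent in our running time is very large, so the algorithm does not replace the earlier methods in practice. We also leave open whether ratio exactly 2 is attainable, and what the Euclidean threshold is. Finally, it would be interesting to combine our approach with the rounding of OpenAI (2026), with the aim of losing only $1+2/e+\epsilon$ on the connection cost while keeping $2+\epsilon$ on the disagreement cost.

## A OMITTED PROOFS OF SECTION 3

Recall that $\delta\le1/50$.

### A.1 Proof of Lemma 3.2

Put $W=\operatorname{conn}(O)$. Assign each client to a nearest facility of $O'$. For $o\in O'$, let $C_o$ be its clients and let $L_o=d(o,O'\setminus\{o\})$. Deleting $o$ increases the connection cost by at most $|C_o|L_o$, so $|C_o|L_o>\delta W/c$.

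Call $o$ *bad* if $d(o,G)>\delta L_o$. A bad $o$ has $|C_o|\,d(o,G)>\delta^2W/c$. By the triangle inequality,
$$\sum_{o\in O'}|C_o|\,d(o,G)\le\operatorname{conn}(O')+\operatorname{conn}(G)\le8W .$$
Hence at most $8c/\delta^2$ facilities are bad. (If $W=0$, none is.)

Let $g(o)=o$ if $o$ is bad, and otherwise let $g(o)$ be a nearest facility in $G$. Then $d(o,g(o))\le\delta L_o$ for all $o$. Since $L_o,L_{o'}\le d(o,o')$ for $o\ne o'$, the map $g$ is injective. Thus $G'=g(O')$ satisfies $|G'\setminus G|\le8c/\delta^2$ and $|G\setminus G'|\le c+8c/\delta^2$, so Step 3 considers it.

Suppose that $j\in C_o$ lies in the part of $g(o')$ for some $o'\ne o$. Then $d(j,g(o'))\le d(j,g(o))$, and so
$$d(j,o')\le d(j,o)+\delta L_o+\delta L_{o'}\le d(j,o)+2\delta\big(d(j,o)+d(j,o')\big).$$
This gives $d(j,o')\le(1+5\delta)d(j,o)$.

Match the part of $g(o)$ to $o$ for each $o\in O'$, and match the added empty parts to $O\setminus O'$. This matching costs at most $f(O)+(1+5\delta)(1+\delta)W\le f(O)+(1+7\delta)W$. The $k$-set recorded in Step 3 costs no more than the minimum matching. □

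### A.2 Proof of Lemma 3.3

We construct a random $z$ and then choose its best outcome. In this proof, mass refers to $y$, and $x^j$ is a nearest-first assignment of client $j$ for $y$, of cost $V_j=V_j(y)$. Let $B(j,r)=\{i\in F:d(j,i)\le r\}$ and
$$\rho_j=\min\{r:y(B(j,r))\ge1+\delta\}.$$
Then $0<\rho_j<\infty$ and $|\rho_j-\rho_{j'}|\le d(j,j')$.

**Leaders.** Call $j$ *tight* if $V_j\le\delta^2\rho_j$. Scan the tight clients in nondecreasing order of $V_j$. A scanned client $j$ becomes a *leader* unless $d(j,a)\le\rho_a/4$ for an earlier leader $a$. For each leader $a$, define
$$B_a=B(a,\delta\rho_a),\qquad U_a=\{i:d(a,i)<\rho_a\},\qquad m_a=y(B_a),\qquad\mu_a=\min\{1,m_a\}=x^a(B_a).$$
The definition of $\rho_a$ and Markov's inequality give
$$m_a\le y(U_a)<1+\delta,\qquad1-\mu_a\le\frac{V_a}{\delta\rho_a}\le\delta.\tag{2}$$

If leader $a$ precedes leader $a'$, then $\rho_a<4d(a,a')$ and hence $\rho_{a'}<5d(a,a')$. The balls $B_a$ are therefore disjoint.

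Say that a client $j$ is *attached* to leader $a$ if $d(j,a)\le\rho_a/4$. A client is attached to at most one leader. Indeed, suppose it is attached to distinct $a,a'$ with $\rho_a\ge\rho_{a'}$. Then $d(a,a')\le\rho_a/2$, so $U_a$ contains both balls. This gives $y(U_a)\ge2-2\delta$, contradicting (2).

By construction, every tight client $j$ is attached to a leader $a$ with $V_a\le V_j$. If a non-tight client $j$ is attached to $a$, then $V_j>\delta^2\rho_j\ge\frac34\delta^2\rho_a\ge\frac34V_a$. Thus $V_a\le\frac43V_j$ whenever $j$ is attached to $a$.

**An attached client can use its leader's assignment.** Let $j$ be attached to $a$. Every facility of $B_a$ is closer to $j$ than every facility outside $U_a$. So $x^j$ is either supported on $U_a$ or saturates $B_a$, and in both cases $x^j(U_a)\ge1-\delta$. Consequently,
$$\sum_i\min\{x_i^j,x_i^a\}\ge x^j(U_a)+x^a(U_a)-y(U_a)\ge1-3\delta .$$
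This implies $\|x^a-x^j\|_1\le6\delta$. By the triangle inequality it also implies $(1-3\delta)d(j,a)\le V_j+V_a$, and hence $d(j,a)\le3V_j$. Since $x^a$ is optimal for $a$,
$$\sum_i(x^a_i-x^j_i)d(j,i)\le\sum_i(x_i^a-x_i^j)d(a,i)+6\delta\,d(j,a)\le18\delta V_j .\tag{3}$$

**Construction of $z$.** Outside the balls $B_a$, put $z_i=y_i$. For a leader $a$, list the facilities of $B_a$ in the order used by $x^a$. Give them consecutive half-open intervals of lengths $y_i$ that cover $[0,m_a)$. Let $\theta_a$ be uniform in $[0,1)$.

- The facility $r_a$ whose interval contains $\mu_a\theta_a$ receives $z_{r_a}=\mu_a$.
- If $1+\theta_a<m_a$, the facility whose interval contains $1+\theta_a$ is a *spare* and receives value 1. It differs from $r_a$, because then $\mu_a=1$ and all intervals have length at most 1.
- All other facilities of $B_a$ receive value 0.

Then $\Pr[r_a=i]=x_i^a/\mu_a$ for $i\in B_a$, and $\mathbb Ez=y$.

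We couple these choices as follows. Lay consecutive intervals $[\sigma_a,\sigma_a+m_a-\mu_a)$ on the real line, one for each leader. Draw a single uniform $\theta\in[0,1)$ and set $\theta_a=(\theta-\sigma_a)\bmod1$. Ball $B_a$ has a spare exactly when its interval meets $\theta+\mathbb Z$. The number of spares is thus within 1 of $\sum_a(m_a-\mu_a)$, so $|z(F)-y(F)|\le1$ always. As $\theta$ varies, $z$ takes $O(n)$ values, which can be listed in polynomial time.

**Connection cost under $z$.** Fix a client $j$. Let $x=x^a$ if $j$ is attached to $a$, and let $x=x^j$ otherwise. By (3), $x$ costs at most $(1+18\delta)V_j$ for $j$. Obtain $x'$ from $x$ by moving all its mass in each ball $B_{a'}$ to $r_{a'}$. Since $x(B_{a'})\le\mu_{a'}$, this is an assignment for $z$.

In the ball of the leader to which $j$ is attached, the move preserves the expected cost. For any other leader $a'$, every facility of $B_{a'}$ is at distance at least $(\frac14-\delta)\rho_{a'}\ge\rho_{a'}/5$ from $j$, while the ball has diameter at most $2\delta\rho_{a'}$. There the move increases distances by a factor of at most $1+10\delta$. Hence
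$$\mathbb E\sum_ix'_id(j,i)\le(1+10\delta)(1+18\delta)V_j .\tag{4}$$

**Connection cost under $u$.** We claim that every outcome satisfies
$$u(B(j,2\rho_j))\ge1.\tag{5}$$
Let $H$ be the union of $B(j,\rho_j)$ and all balls $B_a$ that meet it. For such a ball, $\rho_a\le\rho_j+d(j,a)\le2\rho_j+\delta\rho_a$, so $\rho_a\le3\rho_j$. Thus $H\subseteq B(j,(1+6\delta)\rho_j)$. If one of these balls has $m_a\ge1$, then $u_{r_a}=z_{r_a}=1$. Otherwise $z(H)=y(H)$, and $u(H)\ge(1-\gamma)(1+\delta)\ge1$. This proves (5), and in particular $u(F)\ge1$.

The vector with entries $x'_i(1-\gamma(1-z_i))$ is at most $u$, and its sum falls short of 1 by
$$\ell=\gamma\sum_ix_i'(1-z_i).$$
By (5), it can be completed to an assignment for $u$ at additional cost at most $2\rho_j\ell$. There are two cases.

- If $j$ is not tight, then $2\rho_j\ell\le2\gamma\rho_j\le2\delta V_j$.
- If $j$ is tight and attached to $a$, then $x'_{r_a}=z_{r_a}=\mu_a$, so $\ell\le2\gamma(1-\mu_a)$. Using (2), $\rho_j\le\frac54\rho_a$, and $V_a\le V_j$, we get $2\rho_j\ell\le5\delta^2V_j\le2\delta V_j$.

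With (4), this gives $\mathbb EV_j(u)\le(1+40\delta)V_j$. Moreover, $u\le z$ and $\mathbb Ez=y$. Therefore $\mathbb E\operatorname{val}(u)\le(1+40\delta)\operatorname{val}(y)$, and we return the outcome with the smallest $\operatorname{val}(u)$. □

### A.3 Proof of Lemma 3.4

Write $x=x^j$, $b=b_j$, and $d_i=d(j,i)$. Nonnegativity and the initial bound follow from
$$\Phi_j=(1-x(A))\,b+\sum_{i\in A}x_i\min\{b,\alpha d_i\}.$$

Let $P=\{i\in A:\alpha d_i<b\}$ and $p=x(P)$. Consider a move that removes a set $R$ from $A$ and changes $b$ to $b'\le b$. Using $t_+=t+(-t)_+$, the change in $\Phi_j$ equals
$$\underbrace{\sum_{i\in P\cap R}x_i(b'-\alpha d_i)_+}_{\text{loss}}\;-\;\underbrace{\Big[(1-p)(b-b')+\sum_{i\in P}x_i(\alpha d_i-b')_+\Big]}_{\text{gain}} .$$
The gain is always nonnegative. After any move with pivot $h$, we have $h\in S\cup X$ and hence $b'\le d_h$.

The main moves with pivot $h\in P$ have total weight $u_h\ge x_h$. The weighted sum of the gains is therefore at least
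$$(1-p)\sum_{h\in P}x_h(b-d_h)+\sum_{i,h\in P}x_ix_h(\alpha d_i-d_h)_+ .\tag{6}$$

To bound the losses, fix $i\in P$ and put
$$\psi(r)=\min\{b-\alpha d_i,\ (r-(\alpha-1)d_i)_+\}.$$
A move with pivot $h$ has $b'\le\min\{b,d_i+d(i,h)\}$, so $(b'-\alpha d_i)_+\le\psi(d(i,h))$. By (P1), and counting the drop move, the weighted loss due to $i$ is at most $x_i$ times
$$\sum_{h\in A}w_{hi}\,\psi(d(i,h))+\Big(1-\sum_{h\in A}w_{hi}\Big)(b-\alpha d_i).$$

The function $\psi$ is nondecreasing and at most $b-\alpha d_i$. Hence the nearest-first vector $(w_{hi})_h$ minimizes this expression among all nonnegative vectors on $A$ that are bounded by $u$ and have sum at most 1. The restriction of $x$ to $P$ is one such vector. So the weighted sum of all losses is at most
$$(1-p)\sum_{i\in P}x_i(b-\alpha d_i)+\sum_{i,h\in P}x_ix_h\big(d(i,h)-(\alpha-1)d_i\big)_+ .\tag{7}$$

The first term of (7) is at most that of (6) because $\alpha\ge1$. The same holds for the second terms by (1), applied to the restriction of $x$ to $P$. □

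### A.4 Proof of Lemma 3.5

**The potentials.** Define
$$N_A=\sum_{i\in A}u_i(1-u_i),\qquad M^+=N_A+\sum_{i\in S}(1-u_i),\qquad M^-=N_A+u(Z).$$
For a move, let $\xi=1-u_h$ if it selects $h$, and let $\xi=0$ if it selects nothing. Let $\zeta$ be the mass it discards. By (P2), the weighted sums of $\xi$ and of $\zeta$ both equal $N_A$, and the drift of $N_A$ is $-N_A$. Thus $M^+$ and $M^-$ have drift zero. Both start at $N$.

In one move, the change of $M^+$ or $M^-$ is, up to sign, a number in $[0,\xi]$ minus a number in $[0,\zeta]$. By (P3), its square is at most $\xi+(K+1)\zeta$. Hence each of $(M^\pm-N)^2$ has drift at most $(K+2)N_A$. Also by (P3), the side moves have total weight at most $N_A/K$. Finally, $f(S)+\sum_{i\in A}f_iu_i$ has drift zero by (P2).

Together with Lemma 3.4, this shows that the following nonnegative functions have nonpositive drift:
$$\begin{aligned}
\Psi_1&=f(S)+\sum_{i\in A}f_iu_i+\sum_j\Phi_j,\\
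\Psi_2&=(M^+-N)^2+(M^--N)^2+2(K+2)N_A,\\
\Psi_3&=|X|+N_A/K .
\end{aligned}$$
Since $K=\kappa N+1$, their initial values are at most
$$g_1=\operatorname{val}(u),\qquad g_2=2\kappa(N+2/\kappa)^2,\qquad g_3=1/\kappa .$$

**The algorithm.** In each state, take the move that minimizes
$$\Psi=\frac{\Psi_1}{g_1}+\frac\delta2\Big(\frac{\Psi_2}{g_2}+\frac{\Psi_3}{g_3}\Big).$$
If $g_1=0$, omit the first term. In that case $\Psi_1$ stays zero under every move, because it is nonnegative and has nonpositive drift.

While $A\neq\emptyset$, moves exist, and at least one does not increase $\Psi$. There are $O(n^3)$ moves per state and at most $n$ steps. The vector $u$ never changes, so all numbers have polynomial encoding length.

**The output.** At the end, $\Psi\le1+\delta$, and hence
$$\Psi_1\le(1+\delta)g_1,\qquad\Psi_2\le3g_2/\delta,\qquad|X|\le3g_3/\delta=c_0 .$$
Let $T=S\cup X$. Since $A=\emptyset$, we have $\Phi_j=\min\{\Delta,d(j,T)\}$, and item 1 follows. The bound on $\Psi_2$ gives
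$$|M^\pm-N|\le\sqrt{6\kappa/\delta}\,(N+2/\kappa)\le\gamma N/4+c_0/2 .$$
Item 2 follows from $|S|-u(F)=M^+-M^-$ and $|X|\le c_0$. Item 3 follows from $u(F\setminus T)\ge u(Z)-|X|=M^--|X|$. □

## B HARDNESS OF APPROXIMATION

We prove the second part of Theorem 2.3. The reduction is the standard encoding of a graph by distances 1 and 2. The strength of the bound comes from the following consequence of the main theorem of Manurangsi (2017).

**Theorem B.1** (Manurangsi, 2017). *Assume ETH and fix $\eta\in(0,1)$. No polynomial-time algorithm, given a graph and an integer $k\ge2$, distinguishes the case that the graph has a $k$-clique from the case that every $k$ vertices span at most $\eta\binom k2$ edges.*

Given a graph on $n$ vertices, let $C=F$ be its vertex set. Put distance 1 between adjacent vertices and distance 2 between other distinct vertices. This is a metric. Set $\lambda=2n/\eta$.

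A $k$-clique has cost at most $2n+\lambda\binom k2\le(1+\eta)\lambda\binom k2$. In the second case of Theorem B.1, every $k$-set has disagreement cost at least $(2-\eta)\lambda\binom k2$. For a sufficiently small rational $\eta$, we have $(2-\epsilon)(1+\eta)<2-\eta$, so a $(2-\epsilon)$-approximation algorithm would distinguish the two cases. □
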